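# Resilience of Dynamical Flow Networks to Time-Varying Disturbances: Non-Starving Policies and the Price of Locality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Routing policies are studied for dynamical flow networks with one origin, one destination, a constant inflow $\lambda$, and unlimited storage on the links. An adversary withholds flow on the links and may vary its action arbitrarily in time. The $\alpha$-resilience is the least disturbance magnitude that brings the long-run throughput below $\alpha\lambda$, and the weak resilience is its limit as $\alpha$ vanishes. Como, Savla, Acemoglu, Dahleh and Frazzoli showed that the weak resilience equals the min-cut capacity $C$ for strictly positive locally responsive policies, acyclic topologies, increasing flow functions, and time-invariant disturbances of bounded stretching. Here the identity is proved for topologies with cycles, flow functions that merely tend to a positive capacity, and disturbances bounded only in time average. The only condition on the policy is that the share of each link stays away from zero while the density on that link is bounded.

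Positive levels $\alpha$ are then treated, for $\lambda\le C$ and flow functions that never exceed their limits. If magnitude is measured by the time average, the best $\alpha$-resilience is exactly $(1-\alpha)C$, and a distributed policy attains it. If it is measured by the peak, a distributed policy attains the min-cut bound $C-\alpha\lambda$ up to a positive level that depends only on the number of links. For integer capacities, the largest possible loss of peak resilience caused by distributed routing is exactly $(1-\lambda/C)(\lceil\alpha C\rceil-1)$.

## I. Introduction

Road, data and production systems are often described as networks through which a fluid moves from an origin to a destination. When links degrade, the routing decisions at the nodes determine how much of the inflow still arrives. These decisions usually rest on local measurements only.

Como, Savla, Acemoglu, Dahleh and Frazzoli [1], [2] modeled this situation by differential equations for the link densities. They defined the *$\alpha$-resilience* as the least reduction of the flow functions that prevents the delivery of a fraction $\alpha$ of the inflow, and determined it at the two ends of the range. At $\alpha=0$ it equals the min-cut capacity for every strictly positive *locally responsive* policy [1, Theorem 2], so local information is as good as global information. At $\alpha=1$ it equals the minimum node residual capacity [2], which can be far below the min-cut bound. The proof in [1] goes through convergence to a limit flow. It needs an acyclic topology, monotone dynamics, and a time-invariant perturbation that stretches the flow functions by a bounded factor.

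We ask which of these hypotheses the result really needs, and how much locality costs when $\alpha$ is positive. We approach both questions through a lower bound on the mass delivered in finite time, which holds whether or not the flows converge.

The closest later work is as follows. Como, Lovisari and Savla [3] attain the min-cut bound at every level, on networks with cycles and for time-invariant perturbations; see also the survey [4]. Their policies can hold flow back, so that congestion propagates upstream, which is impossible in the model of [1]. Without such flow control, intermediate levels have to our knowledge been computed only in examples, such as [3, Sect. II]. Savla, Como and Dahleh [5] allow irreversible capacity losses spread over time, in a discrete-time cascade model. Tang and Jin [6] study stability of acyclic monotone networks under Markovian disruptions.

Several of our ingredients come from elsewhere. Constant splitting along a maximum flow appears in [6], as do Lyapunov functions that weight upstream densities by routing fractions. Robustness of maximum flows to link deletions in static unit-capacity networks is shown in [7, Theorem 7]. Our comparison equation has the form of the clearing equation of Eisenberg and Noe [8]. The replacement of a real vector by bounded integer vectors with the same sign pattern, used in Section VI, is in the spirit of Frank and Tardos [9].

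This paper makes three contributions. (i) It bounds the cumulative throughput of any policy with guaranteed link shares by that of a static network without storage. (ii) It extends [1, Theorem 2] to all *non-starving* policies, to cyclic topologies, to non-monotone flow functions with a positive limit, and to time-varying disturbances with an average budget. (iii) For inflows up to the min-cut capacity and flow functions without capacity drop, it treats every level $\alpha$. Locality then costs nothing against an average budget. Against a peak budget it costs nothing on an interval of positive levels, and its worst-case cost for integer capacities is found exactly.

Section II sets up the model and proves upper bounds for arbitrary policies. Section III states and discusses the main results, Sections IV–VI prove them, and Section VII concludes.

We use the following notation. A link $e$ has tail $\sigma_e$ and head $\tau_e$, and $\mathcal E_v^+$ and $\mathcal E_v^-$ are the sets of links leaving and entering a node $v$. For a vector $y$ indexed by links and a set $\mathcal A$ of links, $y(\mathcal A):=\sum_{e\in\mathcal A}y_e$. Inequalities and minima of vectors are entrywise, $\mathbf 1$ is the all-one vector, and $[a]_+:=\max\{a,0\}$.

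## II. Dynamical flow networks and their resilience to time-varying disturbances

### A. Networks and routing policies

A *flow network* is a finite directed multigraph with nodes $0,\dots,n$ and a set $\mathcal E$ of $m$ links, together with a *flow function* $\mu_e:\mathbb R_+\to\mathbb R_+$ for each link. Node $0$ is the origin and node $n\ge1$ the destination. Cycles are allowed. The following two assumptions are in force throughout.

**Assumption 1.** The destination has no outgoing links and is reachable from every node.

**Assumption 2.** Each $\mu_e$ is locally Lipschitz, vanishes at $0$, and has a limit $c_e\in(0,\infty)$ at infinity.

We call $c_e$ the *capacity* of $e$. The network has *no capacity drop* if $\mu_e\le c_e$ for all $e$, as is the case for the increasing flow functions of [1]. For $r\ge0$ put
$$c^r_e:=\inf_{a>r}\mu_e(a).$$
Then $c^r\le c$, and $c^r\to c$ as $r\to\infty$.

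A *cut* is a node set $\mathcal U$ that contains $0$ but not $n$, and $\partial\mathcal U$ is the set of links leaving it. For $b\in\mathbb R_+^{\mathcal E}$ let $C(b):=\min_{\mathcal U}b(\partial\mathcal U)$. The *min-cut capacity* is $C:=C(c)$.

**Definition 1 (Routing policy).** A *routing policy* is a family of locally Lipschitz functions $G_e:\mathbb R_+^{\mathcal E}\to[0,1]$ of the density vector $\rho$, with $\sum_{e\in\mathcal E_v^+}G_e=1$ for every $v\ne n$. It is *distributed* if each $G_e$ depends only on the densities on $\mathcal E^+_{\sigma_e}$. Following [1], a continuously differentiable distributed policy is *locally responsive* if, at every node $v\neq n$:

(a) $\partial G_e/\partial\rho_j\ge0$ for distinct $e,j\in\mathcal E_v^+$;

(b) when the densities converge on a nonempty proper subset $\mathcal J$ of $\mathcal E_v^+$ and tend to infinity on the remaining links, the shares converge to a probability vector on $\mathcal J$ that is a continuously differentiable function of the limit densities.

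### B. Perturbed trajectories and resilience

Fix an inflow $\lambda>0$ and an arbitrary initial density $\rho^\circ\in\mathbb R_+^{\mathcal E}$.

**Definition 2 (Perturbed trajectory).** A *perturbed trajectory* consists of a locally absolutely continuous density $\rho(t)\in\mathbb R_+^{\mathcal E}$ with $\rho(0)=\rho^\circ$, and measurable link outflows with $0\le f_e(t)\le\mu_e(\rho_e(t))$, such that for almost every $t$
$$\dot\rho_e=\lambda_{\sigma_e}G_e(\rho)-f_e,\qquad \lambda_v:=\lambda\,1_{\{v=0\}}+f(\mathcal E_v^-).\tag{1}$$
Its *disturbance* is the withheld flow,
$$\delta_e(t):=\mu_e(\rho_e(t))-f_e(t),\qquad\delta(t):=\sum_{e}\delta_e(t).$$

The adversary selects the whole trajectory, so it may use full knowledge of the state and of the policy. Our upper bounds need only *scalings*, that is, outflows $f_e=\varepsilon_e(t)\mu_e(\rho_e)$ with prescribed measurable factors $\varepsilon_e(t)\in[0,1]$. Factors that are not specified equal $1$. A scaling determines exactly one trajectory, because the right-hand side of (1) is then bounded, locally Lipschitz in $\rho$, and nonnegative when $\rho_e=0$.

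**Definition 3 (Resilience).** The *throughput*, *peak magnitude* and *mean magnitude* of a perturbed trajectory are, respectively,
$$\liminf_{T\to\infty}\frac1T\int_0^T\lambda_n\,dt,\qquad \limsup_{t\to\infty}\delta(t),\qquad \limsup_{T\to\infty}\frac1T\int_0^T\delta\,dt .$$
For $\alpha\in(0,1]$, the *peak resilience* $\gamma_\alpha$ and the *mean resilience* $\bar\gamma_\alpha$ of a policy are the infima of the peak and of the mean magnitude over all trajectories with throughput less than $\alpha\lambda$. The *weak resiliences* $\gamma_0$ and $\bar\gamma_0$ are their limits as $\alpha\downarrow0$.

Both quantities are nonincreasing in $\alpha$, and $\bar\gamma_\alpha\le\gamma_\alpha$.

**Remark 1 (Relation to the definition in [1]).** In [1], a perturbation replaces $\mu_e$ once and for all by a continuously differentiable, strictly increasing $\tilde\mu_e\le\mu_e$. We call such perturbations *static*, and write $\tilde c_e$ for the limit of $\tilde\mu_e$. Their magnitude in [1] is $\sum_e\sup(\mu_e-\tilde\mu_e)$, which is at least $\delta(t)$ for all $t$, and performance is measured by $\liminf\lambda_n(t)$. The limit $\alpha\downarrow0$ is taken under a bound on the *stretching*, the factor by which the half-capacity density of a link increases.

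Our lower bounds on $\gamma_\alpha$ therefore apply to the resilience of [1], with or without a bound on the stretching, whenever $\lambda_n(t)$ converges under static perturbations. It does so for locally responsive policies on the networks of [1], by [1, Theorem 1], and for the constant policies constructed below, by Lemma 4. The upper bounds on $\gamma_\alpha$ in (2) and (13) carry over as well. They come from constant positive scalings, which do not stretch, and whose magnitude we estimate by $\sum_e(1-\varepsilon_e)c_e$.

The next result limits what any policy can achieve. Its first bound is the cut argument of [1, Proposition 1]. Its second comes from rare and long attacks.

**Proposition 1.** *If there is no capacity drop, then every routing policy satisfies, for all $\alpha\in(0,1]$,*
$$\gamma_\alpha\le[C-\alpha\lambda]_+,\qquad\bar\gamma_\alpha\le(1-\alpha)C.\tag{2}$$

*Proof.* Let $\mathcal U$ be a minimum cut and put $\zeta(t):=\sum_{e:\sigma_e\notin\mathcal U}\rho_e(t)+\int_0^t\lambda_n$. Summing (1) over the links with tail outside $\mathcal U$, and then over all links, gives
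$$\dot\zeta\le f(\partial\mathcal U),\qquad \int_0^t\lambda_n\le\zeta(t)\le\rho^\circ(\mathcal E)+\lambda t.\tag{3}$$
Scale $\partial\mathcal U$ by a constant $0<\varepsilon<\min\{1,\alpha\lambda/C\}$. By (3) the throughput is at most $\varepsilon C<\alpha\lambda$, while $\delta(t)\le(1-\varepsilon)C$. Letting $\varepsilon$ increase to its bound proves the first inequality.

Next let $0<a<\alpha$ and $T_k:=k!$, and scale $\partial\mathcal U$ by $0$ during the intervals $[aT_k,T_k]$. By (3), $\zeta(T_k)\le\zeta(aT_k)\le\rho^\circ(\mathcal E)+\lambda aT_k$, so the throughput is at most $a\lambda$. Since $T_{k-1}/T_k\to0$, the fraction of $[0,T]$ covered by these intervals has upper limit $1-a$. The mean magnitude is thus at most $(1-a)C$. Let $a\uparrow\alpha$. ∎

## III. Main results and discussion

We first describe the static network used for comparison. Given *shares* $\beta\in\mathbb R_+^{\mathcal E}$, define a matrix $B$ and a vector $u$ by
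$$(Bz)_e:=\beta_e\,z(\mathcal E^-_{\sigma_e}),\qquad u_e:=\lambda\beta_e1_{\{\sigma_e=0\}},$$
so that $(u+Bf)_e=\beta_e\lambda_{\sigma_e}$. Suppose that $r\ge0$ and $R\in\mathbb R_+^{\mathcal E}$ satisfy
$$r\mathbf 1+BR<R.\tag{4}$$
Then $B$ is a contraction in the norm $\max_e|z_e|/R_e$. Hence, for $y,b\in\mathbb R_+^{\mathcal E}$, the equation
$$z=\min\{b,\;y+Bz\}\tag{5}$$
has a unique solution $z\ge0$, and we put $\Phi(y,b):=z(\mathcal E_n^-)$. This is the output of a network in which link $e$ receives $y_e$ plus a fraction $\beta_e$ of what other links bring to its tail, and discards everything above $b_e$.

**Theorem 1 (Comparison with a network without storage).** *Let (4) hold, and let the policy satisfy $G_e(\rho)\ge\beta_e$ whenever $\rho_e\le R_e$. Consider a perturbed trajectory and a measurable $b(t)\ge0$ such that $f_e(t)\ge b_e(t)$ whenever $\rho_e(t)>r$. Then, for every $T\ge0$,*
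$$\int_0^T\lambda_n(t)\,dt\ \ge\ \int_0^T\Phi(u,b(t))\,dt-R(\mathcal E_n^-).$$

The proof is in Section IV. The condition on $b$ is always met by
$$b_e(t):=[c^r_e-\delta_e(t)]_+.\tag{6}$$
The error term does not depend on the horizon, on the initial state, or on how fast the disturbance changes.

**Definition 4 (Non-starving policy).** A routing policy is *non-starving* if $\inf\{G_e(\rho):\rho_e\le a\}>0$ for every link $e$ and every $a\ge0$.

**Example 1.** Every strictly positive distributed policy with Property (a) is non-starving. Indeed, $G_e$ is then nonincreasing in $\rho_e$ and nondecreasing in the other densities, so the infimum is attained when $\rho_e=a$ and all other links are empty. This covers all the policies in [1, Theorem 2]. Mixtures of non-starving policies with locally Lipschitz state-dependent weights are non-starving. So is the policy with $G_e$ proportional to $2-\exp(-\rho_e)$, which prefers congested links.

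**Theorem 2 (Weak resilience of non-starving policies).** *Every non-starving policy satisfies*
$$\bar\gamma_0=\gamma_0=C.$$
*More precisely, for $r>0$ let $p_r$ be the smaller of $1/(3m)$ and $\min_e\inf\{G_e(\rho):\rho_e\le2r\}$. Then every perturbed trajectory satisfies, for all $T\geq 0$,*
$$\int_0^T\lambda_n\,dt\ \ge\ p_r^{\,n}\min\{1,\lambda/C\}\int_0^T[C(c^r)-\delta(t)]_+\,dt-2mr.\tag{7}$$

The proof is in Section V. By Example 1 and Remark 1, Theorem 2 contains [1, Theorem 2]. It dispenses with acyclicity, Properties (a) and (b), monotonicity of the flow functions, the bound on the stretching, and time invariance. The adversary may even shut down the whole network for arbitrarily long periods, provided that its mean magnitude is below $C$.

The theorem also bears on the hump-shaped flow functions left aside in [1, Remark 2]. If they level off at a positive value, it is this value, and not the top of the hump, that determines the weak resilience of Definition 3.

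We turn to positive levels. For $\alpha\in(0,1]$ define
$$C_\alpha:=\min\{c(\mathcal A):\ \mathcal A\subseteq\mathcal E,\ c(\mathcal A)>(1-\alpha)C\}.$$
The links of a minimum cut form an admissible set, so $(1-\alpha)C<C_\alpha\le C$. A policy is *constant* if it does not depend on $\rho$. Constant policies are distributed.

**Theorem 3 (Resilience at positive levels).** *Assume that there is no capacity drop and that $\lambda\le C$.*

*(i) There is a constant policy such that, for all $\alpha\in(0,1]$,*
$$\bar\gamma_\alpha=(1-\alpha)C,\qquad \gamma_\alpha\ \ge\ C-\alpha\lambda-(1-\lambda/C)(C-C_\alpha).$$

*(ii) There is a constant policy such that $\gamma_\alpha=C-\alpha\lambda$ for all $0<\alpha\le m^{-1-m/2}$.*

*(iii) For every $\eta>0$, each of (i) and (ii) holds for some locally responsive policy up to an additive loss of at most $\eta$, uniformly in $\alpha$.*

These policies are computed from the nominal capacities and the inflow, with no knowledge of the disturbance. By Proposition 1, the policy in (i) has optimal mean resilience at all levels simultaneously. For the peak resilience, define the *price of locality*
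$$\Pi_\alpha:=\sup_{\text{all policies}}\gamma_\alpha\ -\sup_{\text{distributed policies}}\gamma_\alpha .$$
Under the assumptions of Theorem 3, part (i) gives $\Pi_\alpha\le\alpha(C-\lambda)$. Part (ii) shows that $\Pi_\alpha$ vanishes on an interval whose length does not depend on the capacities or the inflow.

For integer capacities the worst case can be determined exactly. Given a positive integer $C$, let $\mathcal N_C$ consist of the $C$ paths $0\to i\to n$, $1\le i\le C$, where $n=C+1$. The links $(0,i)$ have capacity $2C$, the links $(i,n)$ have capacity $1$, and the flow functions are arbitrary without capacity drop. Its min-cut capacity is $C$.

**Theorem 4 (Worst-case price of locality).** *Assume that there is no capacity drop, that $\lambda\le C$, and that the capacities are integers. Then, for all $\alpha\in(0,1]$,*
$$\Pi_\alpha\le(1-\lambda/C)\,(\lceil\alpha C\rceil-1).$$
*Equality holds on $\mathcal N_C$, for every $C$, every $\lambda\le C$ and every $\alpha$.*

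With integer capacities, locality is therefore free up to $\alpha=1/C$, and for $\lambda<C$ this range cannot be extended in general. On $\mathcal N_C$ the best distributed peak resilience falls from $C$ at $\alpha=0$ to $1-\lambda/C$ at $\alpha=1$. These endpoints are the min-cut capacity of [1] and, for the evenly split flow, the node residual capacity of [2].

For real capacities we obtain a sharp range when perturbations are static and each node may read its own inflow, as it may in [5].

**Proposition 2 (Routing on the local inflow).** *Let $\lambda\le C$, and let the flow functions be continuously differentiable and strictly increasing. There is a rule in which each node $v$ splits its inflow as a function of $\lambda_v(t)$ alone, such that under every static perturbation*
$$\lim_{t\to\infty}\lambda_n(t)\ \ge\ \min\Big\{\frac{\lambda}{m-n+1},\ C-\sum_e(c_e-\tilde c_e)\Big\}.$$
*Its $\alpha$-resilience in the sense of [1] thus equals $C-\alpha\lambda$ for $0<\alpha\le1/(m-n+1)$. On $\mathcal N_C$ with $\lambda<C$, no rule based on the inflow and the outgoing densities of each node attains $C-\alpha\lambda$ at a higher level.*

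Theorems 3 and 4 and Proposition 2 are proved in Section VI.

## IV. Proof of Theorem 1

The idea is to use $\Phi$ twice. Applied to rates, it gives the guaranteed output $\Phi(u,b)$. Applied to masses, it gives a bounded storage function $\Phi(\rho,R)$: the mass that would arrive if the network were emptied at once and each link $e$ could pass a total of at most $R_e$.

We first write $\Phi$ as a minimum of linear functions. For $\mathcal A\subseteq\mathcal E$, let $h_{\mathcal A}(v)$ be the sum, over all walks from $v$ to $n$ that avoid $\mathcal A$, of the product of the shares along the walk. The sum is finite because $B$ is a contraction, and
$$h_{\mathcal A}(n)=1,\qquad h_{\mathcal A}(v)=\sum_{e\in\mathcal E_v^+\setminus\mathcal A}\beta_eh_{\mathcal A}(\tau_e)\quad(v\ne n).\tag{8}$$
Define the linear form
$$L_{\mathcal A}(y,b):=\sum_{e\notin\mathcal A}h_{\mathcal A}(\tau_e)\,y_e+\sum_{e\in\mathcal A}h_{\mathcal A}(\tau_e)\,b_e .$$
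Its coefficients are nonnegative. It involves $y$ only outside $\mathcal A$, and $b$ only on $\mathcal A$.

**Lemma 1.** *For all $\mathcal A\subseteq\mathcal E$ and $z\in\mathbb R^{\mathcal E}$,*
$$z(\mathcal E_n^-)=L_{\mathcal A}(z-Bz,\,z).\tag{9}$$
*Moreover, $\Phi(y,b)=\min_{\mathcal A}L_{\mathcal A}(y,b)$. If $z$ solves (5), the minimum is attained at $\mathcal A=\{e:z_e=b_e\}$.*

*Proof.* Grouping links by their tails and using (8),
$$\sum_{e\notin\mathcal A}h_{\mathcal A}(\tau_e)(Bz)_e=\sum_{v\ne n}h_{\mathcal A}(v)\,z(\mathcal E_v^-)=\sum_{e\in\mathcal E}h_{\mathcal A}(\tau_e)z_e-z(\mathcal E_n^-),$$
which is (9). If $z$ solves (5), then $z-Bz\le y$ and $z\le b$, so (9) gives $\Phi(y,b)\le L_{\mathcal A}(y,b)$ for every $\mathcal A$. For $\mathcal A=\{e:z_e=b_e\}$ we have $z-Bz=y$ outside $\mathcal A$, and equality holds. ∎

Now let $V(t):=\Phi(\rho(t),R)$. Then $0\le V\le R(\mathcal E_n^-)$, and $V$ is locally absolutely continuous by Lemma 1. It therefore suffices to prove that, for almost every $t$,
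$$\lambda_n(t)+\dot V(t)\ge\Phi(u,b(t)).\tag{10}$$

Fix $t>0$ at which $V$ and $\rho$ are differentiable and (1) holds. Let $z$ solve $z=\min\{R,\rho(t)+Bz\}$, and put $\mathcal A:=\{e:z_e=R_e\}$. By Lemma 1, the function $t'\mapsto L_{\mathcal A}(\rho(t'),R)-V(t')$ is nonnegative and vanishes at $t$. Its derivative at $t$ is therefore zero, that is, $\dot V=L_{\mathcal A}(\dot\rho,0)$. Adding (9), applied to $f(t)$, yields
$$\lambda_n+\dot V=L_{\mathcal A}(\dot\rho+f-Bf,\ f).$$

If $e\notin\mathcal A$, then $\rho_e\le\rho_e+(Bz)_e=z_e<R_e$. Hence $G_e(\rho)\ge\beta_e$, and
$$\dot\rho_e+f_e-(Bf)_e\ \ge\ \beta_e\lambda_{\sigma_e}-(Bf)_e=u_e .$$
If $e\in\mathcal A$, then $R_e\le\rho_e+(Bz)_e\le\rho_e+(BR)_e$. By (4) this forces $\rho_e>r$, and hence $f_e\ge b_e$.

Consequently $\lambda_n+\dot V\ge L_{\mathcal A}(u,b)\ge\Phi(u,b)$. This proves (10) and the theorem. ∎

## V. Proof of Theorem 2

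The first step relates the static network to the min-cut capacity.

**Lemma 2.** *If all shares equal $p\in(0,1]$ and (4) holds, then $\Phi(u,b)\ge p^n\min\{\lambda,C(b)\}$.*

*Proof.* Fix $\mathcal A$. By (8),
$$L_{\mathcal A}(u,b)=\lambda h_{\mathcal A}(0)+\sum_{e\in\mathcal A}h_{\mathcal A}(\tau_e)b_e.$$
Let $\mathcal U$ be the set of nodes from which $n$ cannot be reached without using $\mathcal A$. From any other node there is a path to $n$ of at most $n$ links that avoids $\mathcal A$, so $h_{\mathcal A}\ge p^n$ outside $\mathcal U$.

If $0\notin\mathcal U$, the first term is at least $p^n\lambda$. Otherwise $\mathcal U$ is a cut with $\partial\mathcal U\subseteq\mathcal A$, and the sum is at least $p^nb(\partial\mathcal U)\ge p^nC(b)$. Lemma 1 completes the proof. ∎

*Lower bound.* Take all shares equal to $p_r$, and $R:=2r\mathbf 1$. Then $BR\le(2r/3)\mathbf 1$, so (4) holds and Theorem 1 applies with $b$ as in (6). Since $C(b(t))\ge[C(c^r)-\delta(t)]_+$ and $C(c^r)\le C$, Lemma 2 gives
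$$\Phi(u,b(t))\ge\kappa_r\,[C(c^r)-\delta(t)]_+,\qquad\kappa_r:=p_r^{\,n}\min\{1,\lambda/C\}>0.$$
This proves (7). Dividing (7) by $T$ and letting $T\to\infty$ shows that $\bar\gamma_\alpha\ge C(c^r)-\alpha\lambda/\kappa_r$. Letting first $\alpha\downarrow0$ and then $r\to\infty$, we obtain $\gamma_0\ge\bar\gamma_0\ge C$.

*Upper bound.* A capacity drop is allowed here, so Proposition 1 does not apply. Choose a minimum cut $\mathcal U$ all of whose nodes are reachable from $0$ within $\mathcal U$. Such a cut exists, because discarding the unreachable nodes adds no link to $\partial\mathcal U$. Scale $\partial\mathcal U$ by $0$ at all times. The throughput is zero by (3), whose derivation used only (1).

We claim that, for any link $e$,
$$\int_0^\infty\lambda_{\sigma_e}=\infty\ \text{ and }\int_0^\infty f_e<\infty\quad\Longrightarrow\quad\rho_e(t)\to\infty.\tag{11}$$
Indeed, the function $\rho_e(t)+\int_0^tf_e=\rho_e^\circ+\int_0^t\lambda_{\sigma_e}G_e$ is nondecreasing. If it were bounded, $\rho_e$ would be bounded. Then $G_e$ would be bounded away from zero and the right-hand side would diverge, a contradiction. So the function tends to infinity, and (11) follows.

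On an unscaled link, $\rho_e\to\infty$ implies $f_e\to c_e>0$. Hence (11) shows that $\int_0^\infty f_e=\infty$ on every unscaled link whose tail has infinite total inflow. Starting from the origin, we conclude that every node of $\mathcal U$ has infinite total inflow. By (11) again, $\rho_e\to\infty$ on $\partial\mathcal U$, and so $\delta(t)\to c(\partial\mathcal U)=C$. Thus $\gamma_\alpha\le C$ for all $\alpha$. ∎

## VI. Proofs of Theorems 3 and 4 and of Proposition 2

A *flow* is a vector $x\ge0$ with $x(\mathcal E_v^+)=x(\mathcal E_v^-)$ for $v\ne0,n$. Its *value* is $|x|:=x(\mathcal E_n^-)=x(\mathcal E_0^+)-x(\mathcal E_0^-)$. It is *acyclic* if its support contains no directed cycle. By the max-flow min-cut theorem there is an acyclic flow $g\le c$ of value $C$, which we fix. We write $s:=\lambda/C\le1$.

### A. Proof of Theorem 3

For an acyclic flow $x$ of value $\lambda$, define the nonincreasing function
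$$\Gamma_x(d):=\min_{\mathcal A\subseteq\mathcal E}\big\{\lambda-x(\mathcal A)+[c(\mathcal A)-d]_+\big\}.$$

**Lemma 3.** *Let $x$ be an acyclic flow of value $\lambda$, and let $\eta>0$. There are a constant policy, independent of $\eta$, and a locally responsive policy, under each of which every perturbed trajectory has throughput at least*
$$\liminf_{T\to\infty}\frac1T\int_0^T\Gamma_x(\delta(t)+\eta)\,dt.$$
*In particular, for both policies,*
$$\Gamma_x(d)\ge\alpha\lambda\quad\Longrightarrow\quad\gamma_\alpha\ge d-\eta.\tag{12}$$

*Proof.* At a node $v$ with $x(\mathcal E_v^+)>0$, put $\beta_e:=x_e/x(\mathcal E_v^+)$ for $e\in\mathcal E_v^+$. At any other node $v\ne n$, give share $1$ to the first link of a shortest path to $n$, and share $0$ to the other outgoing links. Then $x=u+Bx$.

The links of positive share contain no cycle. From a node of the first kind they follow the support of $x$ to $n$ or to another such node, and from a node of the second kind they reduce the distance to $n$. Hence $B$ is nilpotent. Choose $r$ with $c(\mathcal E)-c^r(\mathcal E)\le\eta$, and put $R:=(r+1)\sum_{k\ge0}B^k\mathbf 1$. Then $R-BR=(r+1)\mathbf 1$, so (4) holds.

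The constant policy is $G\equiv\beta$. For the second policy, let $\psi:\mathbb R_+\to(0,1]$ be smooth and nonincreasing, equal to $1$ on $[0,\max_eR_e]$, and vanishing at infinity. Put
$$G_e(\rho):=\beta_e\psi(\rho_e)+\frac{\psi(\rho_e)}{\sum_j\psi(\rho_j)}\sum_j\beta_j\big(1-\psi(\rho_j)\big),$$
where $j$ runs over $\mathcal E^+_{\sigma_e}$. These shares sum to one at each node. Both factors of the second term are nonnegative and nondecreasing in $\rho_j$ for $j\ne e$, which gives Property (a). Property (b) holds with the limit obtained by replacing $\psi(\rho_j)$ with $0$ for $j\notin\mathcal J$. Finally, $G_e\ge\beta_e$ when $\rho_e\le R_e$.

Theorem 1 thus applies to both policies, with $b$ as in (6). The shares $\beta$ sum to one at every node, so $h_{\mathcal A}$ is a hitting probability and $h_{\mathcal A}\le1$. By (9), $L_{\mathcal A}(u,x)=\lambda$. Hence
$$L_{\mathcal A}(u,b)=\lambda-\sum_{e\in\mathcal A}h_{\mathcal A}(\tau_e)(x_e-b_e)\ \ge\ \lambda-\sum_{e\in\mathcal E}[x_e-b_e]_+ .$$
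The right-hand side equals $\lambda-x(\mathcal A')+b(\mathcal A')$ for $\mathcal A':=\{e:x_e>b_e\}$, and $b(\mathcal A')\ge[c(\mathcal A')-\delta(t)-\eta]_+$. By Lemma 1, $\Phi(u,b(t))\ge\Gamma_x(\delta(t)+\eta)$, which proves the first claim.

If the peak magnitude is less than $d-\eta$, then $\delta(t)+\eta\le d$ for all large $t$. This gives (12). ∎

It remains to choose $x$. Each lower bound below holds with a loss $\eta$ for both policies of Lemma 3, which proves part (iii). For the constant policy we then let $\eta\downarrow0$, and Proposition 1 supplies the matching upper bounds.

*Part (i).* Take $x:=sg$, so that $x(\mathcal A)\le s\,c(\mathcal A)$. Since $[a]_+\ge sa$, we have $\Gamma_x(d)\ge\lambda-sd$. By Lemma 3, a trajectory of mean magnitude $d$ has throughput at least $\lambda-s(d+\eta)$. Hence $\bar\gamma_\alpha\ge(1-\alpha)C-\eta$.

For the peak resilience put
$$d_\alpha:=(1-s)C_\alpha+(1-\alpha)\lambda=C-\alpha\lambda-(1-s)(C-C_\alpha).$$
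If $c(\mathcal A)\le(1-\alpha)C$, then $\lambda-x(\mathcal A)\ge\alpha\lambda$. Otherwise $c(\mathcal A)\ge C_\alpha$, and
$$\lambda-x(\mathcal A)+c(\mathcal A)-d_\alpha\ \ge\ \lambda+(1-s)C_\alpha-d_\alpha=\alpha\lambda.$$
Thus $\Gamma_x(d_\alpha)\ge\alpha\lambda$, and (12) gives $\gamma_\alpha\ge d_\alpha-\eta$.

*Part (ii).* Define the linear forms $\ell_{\mathcal A}(y):=y(\mathcal E_n^-)-y(\mathcal A)$. Let $\mathcal K$ be the cone of all flows $y$ such that, for every $\mathcal A$,
$$\ell_{\mathcal A}(y)\ge0\ \text{ if }\ \ell_{\mathcal A}(g)>0,\qquad \ell_{\mathcal A}(y)\le0\ \text{ if }\ \ell_{\mathcal A}(g)\le0.$$
This polyhedral cone is pointed and contains $g$. All its constraints have coefficients in $\{0,\pm1\}$.

An extreme ray of $\mathcal K$ satisfies $m-1$ linearly independent constraints with equality. It is therefore generated by the integer vector $y$ of signed maximal minors of these constraints. By Laplace expansion, $y(\mathcal E_n^-)$ is, up to sign, the determinant of an $m\times m$ matrix with entries in $\{0,\pm1\}$. Hadamard's inequality gives $|y|\le m^{m/2}$.

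By Carathéodory's theorem, $g=\sum_it_iy^i$ for at most $m$ such generators $y^i$ and some $t_i>0$. Since $0<\lambda\le C$, we can choose $\theta>0$ so that
$$x:=\sum_i\min\{t_i,\theta\}\,y^i$$
has value $\lambda$. Then $x\le g$, so $x$ is acyclic, and $\theta\ge\lambda m^{-1-m/2}$.

We claim that $\ell_{\mathcal A}(x)\ge\min\{\theta,\ell_{\mathcal A}(g)\}$ for every $\mathcal A$. If $\ell_{\mathcal A}(g)\le0$, then all $\ell_{\mathcal A}(y^i)\le0$, and so $\ell_{\mathcal A}(x)\ge\ell_{\mathcal A}(g)$. If $\ell_{\mathcal A}(g)>0$, then all $\ell_{\mathcal A}(y^i)$ are nonnegative integers. Either some index has $\ell_{\mathcal A}(y^i)\ge1$ and $t_i>\theta$, which gives $\ell_{\mathcal A}(x)\ge\theta$, or there is no such index and $\ell_{\mathcal A}(x)=\ell_{\mathcal A}(g)$.

Since $\ell_{\mathcal A}(g)+c(\mathcal A)\ge C$, the claim implies $\Gamma_x(d)\ge\min\{\theta,C-d\}$. For $\alpha\le m^{-1-m/2}$ we obtain $\Gamma_x(C-\alpha\lambda)\ge\alpha\lambda$, and (12) gives $\gamma_\alpha\ge C-\alpha\lambda-\eta$. ∎

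### B. Proof of Theorem 4

Let $k:=\lceil\alpha C\rceil-1$. With integer capacities, $C-C_\alpha$ is an integer smaller than $\alpha C$, so it is at most $k$. Proposition 1 and Theorem 3(i) then give $\Pi_\alpha\le(1-s)k$. To prove equality on $\mathcal N_C$, we bound all distributed policies from above and exhibit a global policy that attains $C-\alpha\lambda$.

*Distributed policies.* Under a distributed policy, the densities on the links $(0,i)$ obey a closed system, which is not affected by scalings of the links $(i,n)$. The same is true of the averages $X_i(T):=T^{-1}\int_0^T\lambda G_{(0,i)}\,dt$, whose sum is $\lambda$. By conservation of mass, path $i$ delivers at most $\rho^\circ(\mathcal E)+TX_i(T)$ by time $T$.

Take a sequence of times tending to infinity along which all $X_i$ converge. The $k$ smallest limits sum to at most $sk$. Scale the last link of each of the other $C-k$ paths by a constant $\varepsilon$ with
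$$0<(C-k)\varepsilon<\alpha\lambda-sk.$$
This is possible, with $\varepsilon<1$, because $0<\alpha\lambda-sk\le s\le1$ and $C-k\ge1$. The throughput is at most $sk+(C-k)\varepsilon<\alpha\lambda$, and $\delta(t)\le(C-k)(1-\varepsilon)$. Letting $\varepsilon$ increase to its bound, we find that every distributed policy on $\mathcal N_C$ has
$$\gamma_\alpha\le C-\alpha\lambda-(1-s)k.\tag{13}$$

*A global policy.* Let $q_i:=\rho_{(0,i)}+\rho_{(i,n)}$ and $q_*:=\min_iq_i$, and put
$$G_{(0,i)}:=\frac{\exp(-q_i)}{\sum_j\exp(-q_j)}.$$
Consider a trajectory of peak magnitude less than $C-\alpha\lambda$. Choose $\eta>0$ and $t_0$ with $\delta(t)+\eta\le C-\alpha\lambda$ for $t\ge t_0$, and then $r$ with $c(\mathcal E)-c^r(\mathcal E)\le\eta$.

For $t\ge t_0$, a link $(0,i)$ with density above $r$ has outflow at least $2C-\eta-\delta(t)>\lambda$. The densities on these links are therefore bounded by a constant $K$. If $t\ge t_0$ and $q_*>K+r$, then every link $(i,n)$ has density above $r$, and so
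$$\lambda_n\ge C-\eta-\delta(t)\ge\alpha\lambda.\tag{14}$$

For $M>0$ put $w_i:=\exp(-q_i/M)$, $w:=\exp(-q_*/M)$ and $W:=M\sum_i(1-w_i)$. The function $W$ is bounded. We have $0\le w-w_i\le(q_i-q_*)/M$ and $G_{(0,i)}\le\exp(q_*-q_i)$, and hence $\sum_iG_{(0,i)}w_i\ge w-C/M$. Since $\dot q_i=\lambda G_{(0,i)}-f_{(i,n)}$, it follows that
$$\lambda_n+\dot W\ \ge\ w\lambda+(1-w)\lambda_n-\lambda C/M.$$
If $q_*>K+r$, we use (14). Otherwise we use $w\ge1-(K+r)/M$. In both cases, for almost every $t\ge t_0$,
$$\lambda_n+\dot W\ge\alpha\lambda-\lambda(K+r+C)/M.$$
Averaging over time and then letting $M\to\infty$ shows that the throughput is at least $\alpha\lambda$. This policy therefore has $\gamma_\alpha\ge C-\alpha\lambda$. Together with (13), we obtain $\Pi_\alpha\ge(1-s)k$. ∎

### C. Proof of Proposition 2

We first record a convergence property, which was also used in Remark 1.

**Lemma 4.** *Suppose that the flow each node sends to each outgoing link is a Lipschitz function of the inflow of that node, and that the links which can receive flow contain no cycle. Then, under a static perturbation, the inflow of each link $e$ has a limit $a_e$, and $f_e(t)\to\min\{a_e,\tilde c_e\}$.*

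*Proof.* Suppose that the inflow of $e$ tends to $a_e$. If $0<y<\min\{a_e,\tilde c_e\}$, then at large times $\dot\rho_e$ exceeds a positive constant whenever $\rho_e\le\tilde\mu_e^{-1}(y)$. Hence eventually $f_e\ge y$. Symmetrically, if $a_e<y<\tilde c_e$, then eventually $f_e\le y$. Since $0\le f_e\le\tilde c_e$, we get $f_e\to\min\{a_e,\tilde c_e\}$. Apply this first to the links that receive no flow, and then to the others in topological order. ∎

The $n-1$ conservation equations are linearly independent because the underlying graph is connected. Flows therefore lie in a space of dimension $m-n+1$. By Carathéodory's theorem, $g$ is a combination of at most $m-n+1$ origin-destination paths $P_1,P_2,\dots$, with weights $\omega_1\ge\omega_2\ge\dots>0$. Choose $\theta$ so that the *quotas* $\min\{\omega_i,\theta\}$ sum to $\lambda$. Then $\theta\ge\lambda/(m-n+1)$.

The rule is the following. A node fills the quotas of the paths through it in order of increasing index, and sends each amount to the next link of the corresponding path. Any surplus follows the first of these paths. A node that lies on none of the paths sends everything to the first link of a shortest path to $n$. As in Lemma 3, the links that can receive flow contain no cycle, so Lemma 4 applies.

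We compute the limit flows by sweeping through the nodes in topological order. For each path we keep an amount $y_i$ between zero and its quota, initially equal to the quota. At a node, the amounts of the paths through it are pooled and reassigned by the rule, and no surplus arises. On each outgoing link $e$ whose assigned total exceeds $\tilde c_e$, the amounts are then reduced, in any manner, to total $\tilde c_e$. By Lemma 4, at the end $\sum_iy_i=\lim\lambda_n(t)$.

Give path $i$ the score
$$y_i+(\omega_i-\theta)1_{\{y_i=\theta\}},$$
which lies between $y_i$ and $\omega_i$. The total score is initially $\sum_i\omega_i=C$.

Reassignment at a node does not lower the total score. With a pooled amount $Y$, at most $\lfloor Y/\theta\rfloor$ paths can earn a bonus $\omega_i-\theta$, and the rule collects the largest available bonuses. A reduction on link $e$ lowers the total score by at most $c_e-\tilde c_e$, because the paths through $e$ score at most $g_e\le c_e$ before it and at least $\tilde c_e$ after it.

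The final score is thus at least $C-\sum_e(c_e-\tilde c_e)$. Either $\lim\lambda_n(t)\ge\theta$, or no bonus is earned and $\lim\lambda_n(t)$ equals the final score. This proves the displayed bound.

The magnitude used in [1] is at least $\sum_e(c_e-\tilde c_e)$, and the first argument of Proposition 1 applies to any splitting rule. Hence the resilience equals $C-\alpha\lambda$ for $\alpha\le1/(m-n+1)$.

Finally, $\mathcal N_C$ has $m-n+1=C$. Its only node with a choice is the origin, whose inflow is constant, so (13) also covers rules that read the inflow. For $\lambda<C$ and $\alpha>1/C$, the bound (13) is strictly less than $C-\alpha\lambda$. ∎

## VII. Conclusion

A comparison with a static network without storage gives finite-time throughput guarantees for dynamical flow networks under arbitrary time-varying disturbances. It shows that the weak resilience equals the min-cut capacity for every non-starving policy, without acyclicity or monotonicity. When there is no capacity drop and the inflow is at most the min-cut capacity, it also yields the optimal mean resilience at every level and, for integer capacities, the exact worst-case price of locality.

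Two questions remain open. For real capacities and policies that read only densities, we proved that locality is free up to the level $m^{-1-m/2}$, while $\mathcal N_C$ rules out any general guarantee beyond $2/m$. We do not know the correct order. Our results also rely on unlimited storage, and they do not cover finite buffers with spillback.
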